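# SILENT DELETIONS AND SPARSE ARCHIVES: EXACT RECORD-LEVEL UNLEARNING AT ANY RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ridge dataset with $M$ deletable records has $2^M$ retrained models. Recovering all of them from a random archive is known to require exponentially many models in the rank $r$ of the deletable features, in the worst case. We ask which datasets are responsible. Call a deletion *silent* if it leaves the model unchanged, and let $s$ be the largest rank of a set of simultaneously silent records. We prove that $O(2^s[Mr+\log(1/\delta)])$ random retrainings determine every deletion target with probability $1-\delta$, and that the factor $2^s$ is necessary. Every dataset with nonzero labels has $s=0$ for all but finitely many regularization parameters. Such datasets need no low-rank assumption, and a polynomial-time decoder recovers their catalogs from $O(Mr)$ models. The main tool is a distance theorem: when $s=0$, every other catalog differs from the true one on at least one eighth of all requests. Under a quantitative margin, error amplification is also polynomial at every rank. The corresponding acquisition statement fails when groups of records are deleted together.

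## 1 INTRODUCTION

Exact unlearning asks for the model that retraining would produce after a deletion. Anonymous (2027) showed that, for ridge regression, the models retrained for a few random requests can determine those for all requests. With $M$ deletable groups and deleted curvature of rank $r$, they prove that $O(2^r[Mr^2+\log(1/\delta)])$ archived models suffice. For $M>r$, they prove that $\Omega(2^r[M-r+\log(1/\delta)])$ are necessary, even if each group is a single record. Their bound on error amplification grows as $M^{(r+1)/2}$.

No analysis in terms of $M$ and $r$ alone can therefore give useful exact guarantees for high-dimensional features. However, the hard instances have a conspicuous property: many of their records are fitted exactly, so deleting one changes nothing. This suggests two questions.

**Q1 (Acquisition):** *Must the archive be exponential in the rank if every deletion moves the model?*

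**Q2 (Precision):** *If deletions move the model by a definite amount, must error amplification still be exponential in the rank?*

For deletion of individual records, both answers are no. Our contributions are:

- **A distance theorem.** A catalog of silent rank $s$ differs from every other catalog on at least a $2^{-(s+3)}$ fraction of requests (Theorem 5.1).
- **Acquisition complexity (Q1).** The exponential factor in the archive size is $2^s$ (Theorem 5.2). For arbitrary features and, for example, labels in $\{\pm1\}$, it disappears for all but finitely many regularization parameters.
- **Efficient recovery.** For $s=0$, a decoder using only linear algebra attains the same archive size up to a constant (Theorem 5.5).
- **Precision requirements (Q2).** Under a margin condition, both archive size and amplification are polynomial, with exponents independent of the rank (Theorem 5.4).
- **A limit for groups.** Group deletion can require exponential archives even when no record is ever fitted exactly (Proposition 6.1).

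## 2 RELATED WORK

**Retraining archives.** The closest work is Anonymous (2027). We use its observation model, its determinantal degree bound and rank-growth argument, its convex constraints, and its lower-bound construction. Fitting an equation shared by observed solutions comes from operator inference (Peherstorfer & Willcox, 2016). Answering only the queries determined by earlier observations follows Li et al. (2008). The silent rank, the distance theorem, and the staged decoder are, to our knowledge, new.

**Single-record updates.** The update formula (2) below is classical in regression diagnostics (Cook, 1977). Bertran et al. (2024) use it to reconstruct a deleted record. Quan & Montana (2026) identify ridge statistics by submitting known perturbations. Our processor neither chooses the requests nor knows the perturbations they cause.

**Local determination.** In a generic cube with planar faces, seven vertices determine the eighth (Doliwa & Santini, 1997). Record-level catalogs have planar faces, and this analogy motivated our approach, as did Cayley–Bacharach theorems (Eisenbud et al., 1996). Aravind et al. (2026) show that principal minors of order at most four determine all the others, for dense matrices with a rank-one extension property. Our result permits arbitrary dependencies among features, quantifies the cost of degeneracy, and applies to random archives that typically contain no two neighboring requests.

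## 3 PROBLEM FORMULATION

### 3.1 Ridge learning and record deletion

An *instance* consists of $\lambda>0$ and records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[N]$. The first $M$ records can be deleted individually. With residuals $\rho_i(\theta)=x_i^\top\theta-y_i$, a request $J\subseteq[M]$ has target and curvature

$$\theta_J=\arg\min_\theta\Big\{\lambda\|\theta\|^2+\sum_{i\notin J}\rho_i(\theta)^2\Big\},\qquad R_J=\lambda I+\sum_{i\notin J}x_ix_i^\top .$$

The *catalog* is $(\theta_J)_{J\subseteq[M]}$. Let $r\ge1$ be the rank of $x_1,\dots,x_M$, and set $D=(M+1)(r+1)$.

We identify $J$ with its indicator $z\in\{0,1\}^M$. The target is the unique zero of

$$\Phi^*(z,\theta)=\lambda\theta+\sum_{i=1}^Nx_i\rho_i(\theta)-\sum_{j=1}^Mz_jx_j\rho_j(\theta).\tag{1}$$

Fix a request $C$, and put $\sigma_j=1$ for $j\notin C$ and $\sigma_j=-1$ for $j\in C$. Writing $\triangle$ for symmetric difference, (1) gives

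$$\theta_{C\triangle T}-\theta_C=\sum_{j\in T}\sigma_j\,\rho_j(\theta_{C\triangle T})\,R_C^{-1}x_j\qquad(T\subseteq[M]).\tag{2}$$

### 3.2 Retraining archives

The instance is fixed first. Requests $A_1,\dots,A_n$ are then drawn independently from the uniform measure $\mu$. A processor sees $\theta_\varnothing$, the pairs $(A_i,\theta_{A_i})$, and the public parameters, but no records or statistics. The archive *determines* the catalog if every instance consistent with it has the same catalog. These competing instances may have any rank and any degeneracy.

### 3.3 Q1: Silent rank

**Definition 3.1 (Silent rank).** Record $j$ is *silent at* $J$ if $\theta_{J\triangle j}=\theta_J$. By (2), this is equivalent to $x_j\rho_j(\theta_J)=0$. The silent rank is

$$s=\max_{J\subseteq[M]}\ \dim\operatorname{span}\{x_j: j\in[M]\text{ is silent at }J\}\le r.$$

**Proposition 3.2 (Silence is exceptional).** *Fix arbitrary features.*

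1. *For any labels and all but finitely many $\lambda$, we have $s\le\operatorname{rank}\{x_j:j\le M,\ y_j=0\}$. In particular, $s=0$ if the deletable labels are nonzero.*
2. *For any $\lambda$ and any undeletable labels, $s=0$ for almost every $(y_1,\dots,y_M)$.*

For $0<\delta\le1/4$, let $n^\star(M,r,s,\delta)$ be the least $n$ for which some Borel processor recovers the whole catalog with probability at least $1-\delta$, on every instance of rank at most $r$ and silent rank at most $s$.

### 3.4 Q2: Margins

In a noisy archive, each $\theta_{A_i}$ is replaced by an adversarial $\widetilde\theta_{A_i}$ within distance $\eta$. Following Anonymous (2027), the noisy analysis assumes $R_\varnothing\preceq\kappa\lambda I$ and $\sum_iy_i^2\le\lambda B^2$. In particular, $\|\theta_J\|\le B$.

**Definition 3.3 (Regular requests).** A request $C$ is *$\gamma$-regular* if, for all $i\ne j$, the matrix $[\theta_{C\triangle i}-\theta_C,\ \theta_{C\triangle j}-\theta_C]$ has two singular values at least $\gamma$, and $\|\theta_{C\triangle\{i,j\}}-\theta_{C\triangle i}\|\ge\gamma$. Let $\pi_\gamma$ be the fraction of requests that are not $\gamma$-regular.

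## 4 MAIN INTUITION

The normal equations of every instance are linear in

$$\varphi_J=(1,z)\otimes(1,\theta_J).\tag{3}$$

By (2), these vectors span at most $D$ dimensions. Hence $O(D)$ samples force any consistent catalog to be correct on most requests. The difficulty is to exclude a small set of errors. We do so in three steps.

**Step 1: Isolate an error.** If two catalogs differ on a very small nonempty set, repeated halving finds a large face of the Boolean cube on which they differ at exactly one request.

**Step 2: Eliminate the competitor's records.** On such a face, the competitor's features must be nearly linearly independent. A suitable combination of its normal equations removes all but two of them. Fixing those two coordinates leaves an affine function of $\theta$ that vanishes at every true target on a slightly smaller face, except one.

**Step 3: Find silence by parity.** That function partitions the face into subcubes on which it is constant. The exceptional request is a part by itself. Since the face has even size, there is a second singleton part. At that second request, all but one of the face's records must be silent.

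Thus an error can hide on a $2^{-w}$ fraction of requests only if about $w$ independent records are silent at once.

## 5 THEORETICAL ANALYSIS AND ALGORITHM DESIGN

### 5.1 Acquisition complexity

**Theorem 5.1 (Distance between catalogs).** *Let $(\theta_J)$ be the catalog of an instance with silent rank $s$. Let $(\theta'_J)$ be a different catalog, from any instance with the same $M$ and $d$. Then*

$$\mu\{J:\theta'_J\ne\theta_J\}\ge2^{-(s+3)}.$$

*Moreover, every request is within Hamming distance $s+3$ of a disagreement.*

**Theorem 5.2 (Exact acquisition).** *For an instance with silent rank $s$, an archive of size*

$$n\ge2^{s+4}\big[(M+1)(r+1)+4\log(1/\delta)\big]\tag{4}$$

*determines the catalog with probability at least $1-\delta$. If the deletable features are linearly independent, $O(2^s[M+\log(1/\delta)])$ models suffice for recovery. Conversely, for $0\le s\le r$ and $s<M$,*

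$$n^\star(M,r,s,\delta)\ge\tfrac14\,2^s(M-s).\tag{5}$$

For $M\ge2s$ and fixed confidence, (4) and (5) differ by a factor $O(r)$. By Proposition 3.2, a dataset with nonzero labels needs only $O(Mr)\le O(M^2)$ archived models for all but finitely many $\lambda$. This holds with duplicated features, arbitrary conditioning, and any ambient dimension.

**Corollary 5.3 (Corrupted archives).** *There is a universal $c$ with the following property. If $s=0$ and $n\ge c[D+\log(1/\delta)]$, then with probability at least $1-\delta$ the catalog remains identifiable after an adversary replaces fewer than $n/20$ of the retrained models.*

### 5.2 Precision requirements

**Theorem 5.4 (Polynomial amplification).** *Let $M\ge2$, $0<\gamma\le2B$, $\Lambda=2\kappa B/\gamma$, and $n=\lceil2M^2D/\delta\rceil$. Given $\kappa,B,\gamma,\eta$, a decoder using one convex feasibility problem and linear algebra satisfies*

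$$\max_J\|\widehat\theta_J-\theta_J\|\le170\,\kappa^2\Lambda^7M^2\sqrt n\,\eta\tag{6}$$

*with probability at least $1-\delta-\pi_\gamma$.*

Noisy labels supply a polynomial margin. Suppose every pair $[x_i,x_j]$ of deletable features has two singular values at least $\omega$. Suppose also that the deletable labels are independent, with densities at most $\nu$. Then

$$\mathbb E\,\pi_\gamma\le2M^2\nu\kappa^2\lambda\gamma/\omega.\tag{7}$$

The margin-free guarantee of Anonymous (2027) has a factor $9^{r+1}$ in its archive size and amplification of order $(\kappa^2M)^{(r+1)/2}$ at fixed $r$. Theorem 5.4 removes the rank from both exponents. Its archive is cubic in $M$, so the earlier guarantee is preferable at small fixed rank.

### 5.3 Recovery algorithms

An *equation* is a map

$$\Phi(z,\theta)=\Phi_0(\theta)+\sum_{j=1}^Mz_j\Phi_j(\theta),$$

where each $\Phi_j:\mathbb R^d\to\mathbb R^d$ is affine. It is *nonsingular* if its linear part in $\theta$ is invertible at every request. The slice $\Phi_j$ is *rank-one* if its image lies in a line through the origin. Equation (1) is nonsingular, and its slices $\Phi^*_1,\dots,\Phi^*_M$ are rank-one.

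The rank-one constraint is nonconvex, but it becomes linear once the line is known. The exact decoder learns these lines in stages.

**Frames and queries.** A *frame* of length $k$ is a list $u_j=\theta_{C\triangle j}-\theta_C$, $j\le k$, for some common $C$. Let $\mathcal V(u)$ be the linear space of equations that vanish on the archive and satisfy

$$\operatorname{im}\Phi_j\subseteq\operatorname{span}(u_j)\quad\text{whenever }j\le k\text{ and }u_j\ne0.$$

To *query* $J$, solve $\Phi(J,\theta)=0$ simultaneously over a basis of $\mathcal V(u)$. Report failure if there is no solution.

**Extending a frame.** Start with the empty frame. Given a frame of length $k<M$, draw a uniform $C'$ and query $C'$ and $C'\triangle j$ for $j\le k+1$. If all queries succeed, their differences form a frame of length $k+1$. Otherwise redraw, allowing $\lceil\log_2(2M/\delta)\rceil$ trials per stage. Use the final frame to answer deletion requests.

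**Theorem 5.5 (Efficient recovery).** *This decoder never returns an incorrect model. If $n\ge2^{2s+7}[D+4\log(2/\delta)]$, then with probability at least $1-\delta$ it answers all $2^M$ requests. Preprocessing and each query take $\operatorname{poly}(n,M,d)$ arithmetic operations. Neither $r$ nor $s$ need be known.*

**Robust recovery.** The noisy decoder fits an equation by convex programming and evaluates it only within distance two of one random request. It then extrapolates by the exact formula (B.2).

## 6 LIMITS FOR GROUP DELETION

In this section only, each of the $M$ coordinates deletes a group of records.

**Proposition 6.1 (Groups can hide without silence).** *For every $M$ and $m\in\{1,M\}$, there is a design with groups of $Mm$ records and rank $r=Mm$ such that the following holds for every $\lambda$. If $m=1$, take all deletable labels equal to one. If $m=M$, take almost any deletable labels. Then no deletable record ever has zero residual, and every group deletion moves the model. Nevertheless, a second instance with the same deletable records has a catalog that differs only at $J=[M]$.*

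An archive separates these instances with probability at most $n2^{-M}$. Determining the catalog can therefore take $\Omega(2^r)$ models for every $\lambda$, and $\Omega(2^{\sqrt r})$ models for almost all labels.

## 7 CONCLUSION

For record-level ridge deletion, the exponential cost of exact recovery is governed by the rank of simultaneously silent records. With nonzero labels, that rank is zero outside a finite set of regularization parameters. We have not closed the factor $r$ between (4) and (5). Our efficient decoder for general features pays $4^s$ rather than $2^s$, and the exponents in (6) are not optimized.

## A EXACT RECOVERY: DISTANCE AND ACQUISITION BOUNDS

A *face* with free set $T$ is a set $\{C\triangle U:U\subseteq T\}$. Its dimension is $|T|$. When an equation is restricted to a face, the fixed slices are absorbed into $\Phi_0$.

### A.1 Generic absence of silence

*Proof of Proposition 3.2.* For fixed $j$ and $J$, the residual $\rho_j(\theta_J)$ is a rational function of $\lambda$ that tends to $-y_j$ as $\lambda\to\infty$. If $y_j\ne0$, it has finitely many zeros. Excluding these zeros for all $j$ and $J$ proves the first claim.

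For the second, silence of $j$ at $J$ is the same as silence at $J\triangle j$, so assume $j\in J$. Then $\theta_J$ does not depend on $y_j$. Thus $\rho_j(\theta_J)$ is a nonconstant affine function of the deletable labels and vanishes on a null set. ∎

### A.2 Isolated requests

The first lemma is the standard halving argument for teaching sets. The second adapts the degree bound of Anonymous (2027, Lemma A.1).

**Lemma A.1 (Halving).** *Let $E$ be a nonempty subset of a face $Q$. If every subface meeting $E$ in exactly one point has dimension at most $w$, then $|E|\ge2^{-w}|Q|$.*

*Proof.* While at least two points of $E$ remain, choose a coordinate on which they are not all equal and fix it to a least frequent value. After at most $\log_2|E|$ steps, exactly one point remains. Hence $\dim Q-\log_2|E|\le w$. ∎

**Lemma A.2 (Degree).** *Let $\Phi$ be a nonsingular equation with solution $\vartheta(z)$, and let $Q$ be a face with free set $T$. Suppose the images of $\Phi_j$, $j\in T$, lie in a common $k$-dimensional subspace. Let $\psi(z,\theta)$ be scalar and affine in each argument separately. If $\psi(z,\vartheta(z))$ is nonzero at exactly one point of $Q$, then $|T|\le k+1$. If also $\psi$ does not depend on $z$, then $|T|\le k$.*

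*Proof.* Write $\Phi=L(z)\theta+l(z)$ and $\psi=g(z)^\top\theta+c(z)$. On $Q$,

$$\det\begin{pmatrix}L(z)&l(z)\\ g(z)^\top&c(z)\end{pmatrix}=\det L(z)\cdot\psi(z,\vartheta(z)).$$

After a constant invertible transformation of the first $d$ rows, at most $k$ of them depend on the free coordinates. The determinant thus has degree at most $k+1$, or at most $k$ if the last row is constant. A polynomial supported on one vertex of $Q$ has degree at least $|T|$, since its multilinearization is a nonzero multiple of a product of $|T|$ factors $z_j$ or $1-z_j$. ∎

**Lemma A.3 (Parity).** *Let $f:\mathbb R^d\to\mathbb R$ be affine. If $f(\theta_J)$ is nonzero at exactly one request $J_0$ of a $w$-dimensional face $Q$, then $w\le s+1$.*

*Proof.* Assume $w\ge1$, and let $T$ be the free set. By Lemma A.2 applied to $\Phi^*$, the vectors $x_j$, $j\in T$, are linearly independent.

Write $f(\theta)=g^\top\theta+c$. For $J\in Q$, define

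$$a_J=R_J^{-1}g,\qquad Z(J)=\{j\in T:x_j^\top a_J=0\}.$$

If $U\subseteq Z(J)$, then $R_{J\triangle U}\,a_J=R_Ja_J=g$. Hence $a_{J\triangle U}=a_J$ and $Z(J\triangle U)=Z(J)$. It follows that the faces

$$P(J)=\{J\triangle U:U\subseteq Z(J)\}$$

partition $Q$. By (2),

$$f(\theta_{J\triangle U})-f(\theta_J)=\sum_{j\in U}\pm\,(x_j^\top a_J)\,\rho_j(\theta_{J\triangle U})\qquad(U\subseteq T).\tag{A.1}$$

So $f(\theta_J)$ is constant on each part, which forces $P(J_0)=\{J_0\}$.

The size of $Q$ is even, and so is the size of every part that is not a singleton. There is therefore a second singleton part $\{J_1\}$, and $Z(J_1)=\varnothing$.

At least $w-1$ indices $j\in T$ satisfy $J_1\triangle j\ne J_0$. For each of them, (A.1) with $J=J_1$ and $U=\{j\}$ has left side zero, while $x_j^\top a_{J_1}\ne0$. Thus $\rho_j(\theta_{J_1\triangle j})=0$, and $j$ is silent at $J_1$ by (2). These features are independent, so $s\ge w-1$. ∎

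### A.3 The distance theorem

For an equation $\Phi$, let $E(\Phi)=\{J:\Phi(J,\theta_J)\ne0\}$. If $\Phi$ is nonsingular, this is the set on which its solution differs from the true target.

**Lemma A.4 (Isolated errors).** *Let $\Phi$ be nonsingular. Suppose $E(\Phi)$ meets a face with free set $T$ in exactly one request $J_0$.*

1. *If $\Phi_j$ is rank-one for every $j\in T$, then $|T|\le s+3$.*
2. *If $\Phi_j$ is rank-one for every $j\in T\setminus S$, where $\operatorname{rank}\{x_j:j\in S\}\le s$, then $|T|\le2s+4$.*

*Proof.* For part 1, assume $w=|T|\ge2$, and choose $v_j$ with $\operatorname{im}\Phi_j\subseteq\operatorname{span}(v_j)$. Let $\vartheta$ solve $\Phi$. On the face, $\Phi^*(z,\vartheta(z))$ is nonzero only at $J_0$. Apply Lemma A.2 to $\Phi$, taking for $\psi$ a coordinate of $\Phi^*$ that is nonzero there. This shows that $\{v_j:j\in T\}$ has rank at least $w-1$.

Extend $w-1$ independent vectors $v_j$ to a basis of $\mathbb R^d$. Some functional $\ell$ in the dual basis is nonzero on $\Phi(J_0,\theta_{J_0})$. This functional annihilates $v_j$ for all $j$ in a set $T'\subseteq T$ of size at least $w-2$.

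On the face through $J_0$ with free set $T'$, the function $\ell(\Phi(z,\theta))$ does not depend on $z$. It is affine in $\theta$, and among the true targets on this face it is nonzero only at $J_0$. Lemma A.3 gives $w-2\le s+1$.

For part 2, restrict to the face through $J_0$ with free set $T\setminus S$. Part 1 gives $|T\setminus S|\le s+3$. On the face through $J_0$ with free set $T\cap S$, apply Lemma A.2 to $\Phi^*$, with $\psi$ a suitable coordinate of $\Phi$. This gives $|T\cap S|\le s+1$. ∎

*Proof of Theorem 5.1.* Let $\Phi$ be the competitor's normal equations. Lemmas A.4(1) and A.1 give the measure bound. For any request $C$, a disagreement $J$ nearest to $C$ is the only disagreement on the face through $C$ with free set $C\triangle J$. Hence $|C\triangle J|\le s+3$. ∎

### A.4 Acquisition bounds

The next lemma is the rank-growth argument of Anonymous (2027, Lemma A.2).

**Lemma A.5 (Span growth).** *Draw $n$ iid vectors from a space of dimension at most $k$, where $n\epsilon\ge2k+8\log(1/\delta)$. With probability at least $1-\delta$, a fresh vector lies outside their span with probability less than $\epsilon$.*

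*Proof.* Call a step successful if it enlarges the span, or if the probability outside the span is already below $\epsilon$. Each step succeeds with conditional probability at least $\epsilon$. If the conclusion fails, fewer than $k$ steps succeed. This has probability at most $\Pr\{\operatorname{Bin}(n,\epsilon)\le n\epsilon/2\}\le e^{-n\epsilon/8}\le\delta$. ∎

Define the unresolved set

$$E_0=\{J:\varphi_J\notin\operatorname{span}(\varphi_{A_1},\dots,\varphi_{A_n})\}.$$

Since $\Phi(J,\theta_J)$ is linear in $\varphi_J$, every equation vanishing on the archive satisfies $E(\Phi)\subseteq E_0$.

*Proof of Theorem 5.2.* **General upper bound.** Under (4), Lemma A.5 gives $\mu(E_0)<2^{-(s+3)}$ with probability at least $1-\delta$. Every consistent instance agrees with the truth outside $E_0$, and hence everywhere by Theorem 5.1. The processor returns the common catalog of the consistent instances when there is one, and zero otherwise. For fixed public parameters this map is semialgebraic, hence Borel.

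**Independent features.** For $j\in[M]$ and $b\in\{0,1\}$, let $W_{j,b}$ be the affine hull of $\{\theta_J:z_j=b\}$. By Lemmas A.3 and A.1, an affine function that is not identically zero on $W_{j,b}$ is nonzero on a subset of the facet $\{z_j=b\}$ of $\mu$-measure at least $2^{-(s+2)}$.

Apply Lemma A.5 to the vectors $\mathbf 1\{z_j=b\}(1,\theta_J)$ and take a union bound. With probability at least $1-\delta$, the archived models on each facet affinely span its hull, provided

$$n\ge2^{s+2}\big[2(M+1)+8\log(2M/\delta)\big].$$

By (2) and independence, every point of these hulls has a unique representation

$$\theta=\theta_\varnothing+\sum_jp_j(\theta)R_\varnothing^{-1}x_j.$$

The affine identity $p_j(\theta)=b\,\rho_j(\theta)$ holds at the targets on the facet, and therefore on $W_{j,b}$. Any point of $\bigcap_jW_{j,z_j}$ thus solves (1). This intersection is exactly $\{\theta_J\}$, which gives the decoder.

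**Lower bound.** Anonymous (2027, Appendices A.3–A.4) proves the following for $M>s\ge1$ and $\delta\le1/4$. On a family with singleton groups and deleted curvature of rank $s$, every successful processor needs $n\ge\frac142^s[M-s+\log(1/\delta)]$. That family has silent rank at most $s$ and rank at most $r$, so (5) follows.

For $s=0$, take $d=1$, $N=M+1$, all $x_i=1$, and $y_{M+1}=-\sum_{j\le M}y_j$. Then

$$\theta_J=-\frac{\sum_{j\in J}y_j}{\lambda+M+1-|J|}.$$

For $j\in J$, the residual $\theta_J-y_j$ is a nonzero linear form in $y\in\mathbb R^M$. So $s=0$ for almost every $y$. The catalog determines $y$, whereas an archive with $n<M$ is a linear function of $y$ with a nontrivial kernel. For fixed requests and processor seed, recovery succeeds at no more than one point of each coset of this kernel. By Fubini's theorem, the success probability is zero for almost every $y$. Hence $n^\star\ge M$. ∎

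*Proof of Corollary 5.3.* Every disagreement set has the form $\{J:\varphi_J\notin U\}$ for a subspace $U$. This class has VC dimension at most $D$, because vectors shattered by subspaces are linearly independent.

For a class of VC dimension $D$, a sample of size $O([D+\log(1/\delta)]/\epsilon^2)$ estimates all its measures within $\epsilon$ with probability at least $1-\delta$ (Talagrand, 1994). Take $\epsilon=1/40$. By Theorem 5.1, every other catalog then differs from the truth on at least $n/10$ archive entries. The true catalog is therefore the only one that disagrees with the corrupted archive on fewer than $n/20$ entries. ∎

### A.5 Correctness of the staged decoder

*Proof of Theorem 5.5.* Let $u$ be a frame of length $k$ with center $C$. By (2), each nonzero $u_j$ spans the same line as $R_C^{-1}x_j$. Hence $R_C^{-1}\Phi^*\in\mathcal V(u)$, and a query either returns $\theta_J$ or fails. By induction, every list the decoder constructs is a true frame. Queries fail exactly on

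$$E(u)=\bigcup_{\Phi\in\mathcal V(u)}E(\Phi)\subseteq E_0.$$

By Lemma A.5, $\mu(E_0)<2^{-(2s+6)}$ with probability at least $1-\delta/2$. Condition on such an archive.

Partition the cube into faces with free set $[k]$, and call a face *bad* if it meets $E(u)$. For a bad face $Q$, choose $\Phi\in\mathcal V(u)$ with $E(\Phi)\cap Q\ne\varnothing$. For small $\tau\ne0$, the equation

$$\Psi=R_C^{-1}\Phi^*+\tau\Phi$$

is nonsingular and has $E(\Psi)=E(\Phi)$. Its slices indexed by $[k]$ are rank-one, except possibly on $S=\{j\le k:u_j=0\}$. The records in $S$ are silent at $C$, so their features have rank at most $s$.

Lemmas A.4(2) and A.1 show that $E(u)$ occupies at least a $2^{-(2s+4)}$ fraction of $Q$. Thus the bad faces have total measure at most

$$2^{2s+4}\mu(E_0)<1/4.\tag{A.2}$$

In a trial at stage $k<M$, the requests $C'$ and $C'\triangle j$ for $j\le k$ lie in one uniformly random face. The remaining request $C'\triangle(k+1)$ is uniform. The trial therefore fails with probability at most $1/4+\mu(E_0)<1/2$. All stages finish within their allotted trials with probability at least $1-\delta/2$.

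At $k=M$, the only face is the whole cube. By (A.2) it is not bad, so no query fails. Every computation is a linear system of polynomial size, with at most $(M+1)d(d+1)$ unknowns. ∎

## B PRECISION BOUNDS

We prove Theorem 5.4 in three parts, and then prove (7).

### B.1 Accurate models near a random request

Find an equation $\Phi(z,\theta)=(B_0-\sum_jz_jB_j)\theta+l(z)$, with $l$ affine, satisfying

$$B_j\succeq0,\qquad I+\sum_{j=1}^MB_j\preceq B_0\preceq\kappa I,\qquad\|\Phi(A_i,\widetilde\theta_{A_i})\|\le\kappa\eta\quad(i\le n).$$

These are the constraints of Anonymous (2027, Eq. (20)) with the rank constraint removed. They are convex, and $\Phi^*/\lambda$ is feasible. Any feasible equation has $\|\Phi(A_i,\theta_{A_i})\|\le2\kappa\eta$. Its solution $\theta'_J$ satisfies $\|\theta'_J-\theta_J\|\le\|\Phi(J,\theta_J)\|$.

Let $J$ be a fresh uniform request, and form the matrix with rows $\varphi_{A_1},\dots,\varphi_{A_n},\varphi_J$. Its leverage scores are exchangeable and sum to at most $D$. The last score therefore exceeds $1/2$ with probability at most $2D/(n+1)$. When it does not, every linear functional $\ell$ satisfies

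$$\ell(\varphi_J)^2\le\sum_{i\le n}\ell(\varphi_{A_i})^2.$$

Summing over the coordinates of $\Phi$ gives

$$\|\theta'_J-\theta_J\|\le\epsilon:=2\kappa\eta\sqrt n.\tag{B.1}$$

Now draw a uniform center $C$. At most $M^2$ requests lie within distance two of it, and each is uniform. With probability at least $1-\delta-\pi_\gamma$, the center is $\gamma$-regular and (B.1) holds at all these requests. This event depends only on the sampled requests, so it covers adversarial errors. Assume it from now on.

### B.2 An exact extrapolation formula

Put $u_j=\theta_{C\triangle j}-\theta_C=\beta_jR_C^{-1}x_j$, where $\beta_j=\sigma_j\rho_j(\theta_{C\triangle j})$.

Every residual in the catalog has magnitude at most $2B\sqrt{\kappa\lambda}$. If $\|\theta_{J\triangle j}-\theta_J\|\ge\gamma$, then (2) gives $|\rho_j|\ge\gamma\sqrt{\lambda/\kappa}$ at both of these models. The ratio of the two bounds is $\Lambda\ge1$.

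Define

$$K_{ij}=\frac{\big(\sigma_i\mathbf 1\{i=j\}-x_i^\top R_C^{-1}x_j\big)\beta_j}{\rho_i(\theta_C)}.$$

By (2), $\theta_{C\triangle T}=\theta_C+\sum_{j\in T}p_ju_j$ with $p_j=\rho_j(\theta_{C\triangle T})/\rho_j(\theta_{C\triangle j})$. Applying $\rho_i$ for each $i\in T$ gives $K_Tp=\mathbf 1$, where $K_T$ is the principal submatrix indexed by $T$.

Let $X$ have rows $x_j^\top$ for $j\in T$, and let $\Sigma=\operatorname{diag}(\sigma_j)_{j\in T}$. The Woodbury identity gives

$$(\Sigma-XR_C^{-1}X^\top)^{-1}=\Sigma+\Sigma XR_{C\triangle T}^{-1}X^\top\Sigma.$$

This matrix has norm at most $\kappa$, since $\|X\|^2\le(\kappa-1)\lambda$. With $U_T=[u_j]_{j\in T}$, we obtain

$$\theta_{C\triangle T}=\theta_C+U_TK_T^{-1}\mathbf 1,\qquad\|K_T^{-1}\|\le\kappa\Lambda.\tag{B.2}$$

Taking $T=\{i\}$ shows $K_{ii}=1$. Taking $T=\{i,j\}$ shows

$$\theta_{C\triangle\{i,j\}}-\theta_{C\triangle i}=a\,u_i+b\,u_j,\qquad b=p_j,\qquad K_{ij}=-a/b.\tag{B.3}$$

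Regularity gives $|b|\ge1/\Lambda$ and $\|(a,b)\|\le2B/\gamma\le\Lambda$.

### B.3 Error propagation

Put $\xi=\epsilon/\gamma$. If $80\kappa M\Lambda^5\xi>1$, the right side of (6) exceeds $B$, and the decoder returns zero.

Otherwise, it substitutes $\theta'$ for $\theta$ to form $\widehat u_j$ and solves (B.3) by least squares. It sets $\widehat K_{ij}=-\widehat a/\widehat b$ and $\widehat K_{ii}=1$, and evaluates (B.2).

The matrix $[\widehat u_i,\widehat u_j]$ has error at most $3\epsilon\le\gamma/2$. Hence

$$\|(\widehat a,\widehat b)-(a,b)\|\le\frac2\gamma(2\epsilon+3\epsilon\Lambda)\le10\Lambda\xi\le\frac1{2\Lambda}.$$

It follows that $|\widehat b|\ge1/(2\Lambda)$ and

$$|\widehat K_{ij}-K_{ij}|\le2\Lambda(1+\Lambda^2)\cdot10\Lambda\xi\le40\Lambda^4\xi.$$

For every $T$, we therefore have $\|\widehat K_T-K_T\|\le40M\Lambda^4\xi\le1/(2\kappa\Lambda)$. By (B.2),

$$\|\widehat K_T^{-1}\|\le2\kappa\Lambda,\qquad\|\widehat K_T^{-1}-K_T^{-1}\|\le80\kappa^2M\Lambda^6\xi.$$

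Finally, $\|\widehat U_T-U_T\|\le2\epsilon\sqrt M$, $\|U_T\|\le2B\sqrt M$, and $\|\mathbf 1\|\le\sqrt M$. Thus, simultaneously for all $T$,

$$\|\widehat\theta_{C\triangle T}-\theta_{C\triangle T}\|\le\epsilon+4\kappa\Lambda M\epsilon+80\kappa M^2\Lambda^7\epsilon\le85\kappa M^2\Lambda^7\epsilon.$$

Substituting the value of $\epsilon$ from (B.1) proves (6). ∎

### B.4 Margins from noisy labels

Fix $C$. Its regularity involves $M^2$ edges of the cube. Consider one in direction $j$, and let $J$ be its endpoint containing $j$. Since $\theta_J$ does not depend on $y_j$, we have $\Pr\{|\rho_j(\theta_J)|<\tau\}\le2\nu\tau$. Equation (2) also gives

$$\rho_j(\theta_J)=(1+x_j^\top R_J^{-1}x_j)\,\rho_j(\theta_{J\setminus j}),$$

and the factor in parentheses is at most $\kappa$.

Except with probability $2M^2\nu\tau$, the residuals at both ends of all these edges therefore have magnitude at least $\tau/\kappa$. Every $R_J^{-1}$ has smallest singular value at least $1/(\kappa\lambda)$. By (2), $C$ is then $\gamma$-regular with $\gamma=\omega\tau/(\kappa^2\lambda)$. Averaging over $C$ proves (7). ∎

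## C THE GROUP CONSTRUCTION

*Proof of Proposition 6.1.* Index the standard basis of $\mathbb R^{Mm}$ as $e_{ab}$, with $a\in[M]$ and $b\in[m]$. Group $j$ contains the records $(e_{ab},y_{jab})$ for all $a,b$. The undeletable data contain $a$ copies of $(e_{ab},0)$ for each $a,b$, and one zero record. With $k=M-|J|$,

$$\theta_J(a,b)=\frac{\sum_{j\notin J}y_{jab}}{\lambda+a+k}.$$

If $m=1$ and all deletable labels equal one, every coordinate is less than one, so no deletable residual vanishes. If $m=M$, each such residual is a nonzero linear form in the labels, so almost no label choice makes one vanish. Features within a group are independent, so in both cases every group deletion moves the model.

In both cases, for each $a$, the all-ones vector in $\mathbb R^M$ is a linear combination of the vectors $(y_{jab})_{j\in[M]}$, $b\in[m]$. Hence $k/(\lambda+a+k)$ is a fixed linear function of $\theta_J$. The matrix $\big(k/(\lambda+a+k)\big)_{k,a\in[M]}$ is a row-scaled Cauchy matrix and is invertible. There is therefore a vector $g\ne0$ with

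$$g^\top\theta_J=1\quad\text{for all }J\ne[M],\qquad\text{while}\qquad\theta_{[M]}=0.$$

Form the second instance by replacing the zero record with $(g,1)$. For $J\ne[M]$, this record has zero residual at $\theta_J$, so the target is unchanged. For $J=[M]$, the new objective has gradient $-2g\ne0$ at the origin, so the target changes. ∎
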